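# A SHORT PROOF OF GEOMETRIC CONVERGENCE FOR NOISE-FREE STOCHASTIC APPROXIMATION WITH RESETTING

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a fixed gain stochastic approximation process driven by a random field $A(n,\theta,\omega)\theta$, where $A$ is bounded, Lipschitz in $\theta$ and $L$-mixing. The process is reset to its initial value whenever it leaves a compact domain. A theorem of Gerencsér and Vágó states that, if the associated ODE is exponentially stable and the initial value is close enough to $0$ relative to this domain, then for small gains the process converges to $0$ almost surely with geometric rate. We give a complete proof based on two elementary lemmas: a pathwise inequality for a Lyapunov function, and a law of large numbers in which the gain does not appear. The proof also weakens the condition on the initial value, and gives one random constant for all small gains.

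## 1 Introduction

Let $D\subset\mathbb R^p$ be a bounded open domain containing the origin. Let $H(n,\theta,\omega)$, $n\ge1$, $\theta\in D$, be an $\mathbb R^p$-valued random field with $H(n,0,\omega)=0$. We are interested in the recursion

$$\theta_{n+1}=\theta_n+\lambda H(n+1,\theta_n,\omega),\qquad \theta_0=\xi, \tag{1}$$

with a small fixed gain $\lambda>0$, modified so that it returns to $\xi$ on leaving a given compact set.

**Noise-free SPSA:** Such fields arise from Spall's simultaneous perturbation method [10]. Suppose that the cost $\frac12\theta^TQ\theta$ is evaluated exactly, and that the perturbation $\Delta_n$ is a vector of independent random signs. The gradient estimate is then $\Delta_n\Delta_n^TQ\theta$, which vanishes at the minimizer for every $\omega$.

**A survey of previous results:** Under the conditions recalled in Section 2, in a slightly stronger form, Theorem 2.1 of Gerencsér and Vágó [6] asserts that for small $\lambda$

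$$|\theta_N|\le C(\omega)\gamma^{\lambda N},\qquad 0<\gamma<1. \tag{2}$$

The argument outlined in [6] is the only proof known to us. It first shows that a deterministic discrete-time flow inherits the stability of the ODE. The process is compared with this flow on intervals of length of order $1/\lambda$, up to the first resetting. The error is bounded by a supremum of noise sums along trajectories, whose moments and mixing properties come from [5]. A further inequality treats intervals containing a resetting, and estimates of random products finish the argument.

Related averaging results have been obtained in other settings. Liu and Krstic [8] treat ergodic noise, and obtain exponential bounds up to a residual error on long time intervals. Akimoto, Auger and Hansen [1] develop an ODE method, with a Lyapunov-like function, for geometric convergence in expectation.

The tools used below are classical. The Lyapunov function is Yoshizawa's [11]. Combining a Lipschitz Lyapunov function with a law of large numbers for the size of the perturbation is a method of Khasminskii [7, Chapter 1]. Freezing the state over a block is standard in averaging theory, see [9] and [2, Section 7]. The proof of a strong law along the subsequence of squares is Rajchman's, see [3, Section 5.1].

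The *simplification* comes from two observations. First, a resetting decreases Yoshizawa's function, so resettings need not be counted or shown to be rare. Second, this function decreases along the ODE over arbitrarily short times, so the block length can be kept fixed as $\lambda\to0$. The state then hardly moves between resettings within a block, and the noise needs to be averaged only at finitely many fixed points. We need no discrete-time flow, stopping time or maximal inequality, and we use no result of [4], [5] or [6].

## 2 The basic result

We write $|x|$ for the Euclidean norm and $\|A\|$ for the operator norm. The open $\varepsilon$-neighbourhood of a point or set $E$ is $S(E,\varepsilon)$. The argument $\omega$ is usually omitted. As in [6], the field has the form

$$H(n,\theta)=A(n,\theta)\theta$$

with a $p\times p$ random matrix $A(n,\theta)$. Each condition below is implied by the condition with the same number in [6].

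**Condition 2.1** *There are constants $K',L'$ such that for all $n\ge1$ and $\theta,\theta'\in D$*

$$\|A(n,\theta)\|\le K',\qquad \|A(n,\theta)-A(n,\theta')\|\le L'|\theta-\theta'|.$$

**Condition 2.2** *The field $A$ is $L$-mixing with respect to some $(\mathcal F_n,\mathcal F_n^+)$, uniformly in $\theta\in D$.*

The definition is recalled in the Appendix.

**Condition 2.3** *The mean $G(\theta)=\mathrm EH(n,\theta)$ does not depend on $n$.*

**Condition 2.4** *The function $G$ is continuously differentiable in $D$.*

Put $\overline A(n,\theta)=A(n,\theta)-\mathrm EA(n,\theta)$, so that $H(n,\theta)-G(\theta)=\overline A(n,\theta)\theta$.

**Domains:** Let $y_t(x)$ be the solution of

$$\dot y_t=G(y_t),\qquad y_0=x, \tag{3}$$

and let $y(E)=\{y_t(x):t\ge0,\ x\in E\}$.

**Condition 2.5** *There are compact domains $D_\theta\subset D_z\subset D_y\subset D$, with $0$ interior to $D_\theta$, and a number $d>0$, for which $S(y(D_\theta),d)\subset D_z$ and $y(D_z)\subset D_y$.*

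**Condition 2.6** *For each $x\in D_z$ we have $y_t(x)\to0$ as $t\to\infty$, and the eigenvalues of the Jacobian $G_y(0)$ have negative real parts.*

Following [6], fix constants $C_0\ge1$ and $\alpha>0$ such that

$$\Big\|\frac{\partial}{\partial x}y_t(x)\Big\|\le C_0e^{-\alpha t},\qquad t\ge0,\ x\in D_z. \tag{4}$$

Their existence is standard, and is verified in the Appendix. In [6] the ODE is written with $\lambda G$ in place of $G$. This change of time rescales $\alpha$ and leaves $C_0$ unchanged.

**Resetting:** Let $D_\xi$ be the set of admissible initial values. Starting from $\theta_0=\xi\in D_\xi$, define

$$\theta_{n+1-}=\theta_n+\lambda H(n+1,\theta_n),\qquad 
\theta_{n+1}=\begin{cases}\theta_{n+1-}&\text{if }\theta_{n+1-}\in D_\theta,\\ \xi&\text{otherwise.}\end{cases} \tag{5}$$

In the second case we say that a resetting occurs at time $n+1$.

**Condition 2.7** *There are radii $0<r<R$ with $D_\xi\subset S(0,r)$ and $S(0,R)\subset D_\theta$.*

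**Theorem 2.1** *Let Conditions 2.1–2.7 hold, let $C_0r/R<1$, and let $0<\beta<\alpha$. Then there are a non-random $\lambda_0>0$ and an almost surely finite random variable $W\ge0$ such that, with probability one,*

$$|\theta_N|\le C_0|\xi|\,e^{\lambda W}e^{-\beta\lambda N} \tag{6}$$

*simultaneously for all $0<\lambda\le\lambda_0$, $\xi\in D_\xi$ and $N\ge0$. In particular, (2) holds with $\gamma=e^{-\beta}$ and $C(\omega)=C_0re^{\lambda_0W(\omega)}$.*

The theorem of [6] assumes $C_0^3r/R<1$. Since $C_0\ge1$, it is a special case.

## 3 The proof

Let $\rho=\sup_{\theta\in D}|\theta|$ and $L=K'+L'\rho$. By Condition 2.1, the maps $H(n,\cdot)$ and $G$ are Lipschitz on $D$ with constant $L$, and they vanish at $0$. A resetting replaces a vector of norm at least $R$ by one of norm less than $r$. Hence, with or without resetting,

$$|\theta_{n+1}|\le|\theta_{n+1-}|\le e^{\lambda L}|\theta_n|. \tag{7}$$

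Likewise $|G(y)|\le L|y|$ gives $|y_t(x)|\le e^{Lt}|x|$.

**A Lyapunov function:** For $x\in D_z$ define

$$V(x)=\sup_{t\ge0}e^{\alpha t}|y_t(x)|\in[0,\infty].$$

Taking $t=0$, and using $y_t(y_h(x))=y_{t+h}(x)$, we get

$$|x|\le V(x),\qquad V(y_h(x))\le e^{-\alpha h}V(x)\qquad\text{for }x\in D_\theta,\ h\ge0. \tag{8}$$

If the segment $[x,x']$ lies in $D_z$, integrating (4) along it gives $e^{\alpha t}|y_t(x')-y_t(x)|\le C_0|x'-x|$. Therefore

$$V(x')\le V(x)+C_0|x'-x|\qquad\text{if }[x,x']\subset D_z. \tag{9}$$

Since $V(0)=0$, it follows that

$$V(x)\le C_0|x|\qquad\text{if }|x|<R. \tag{10}$$

**A local approximation:** For an integer $m\ge1$, divide time into blocks $I_k=\{km+1,\dots,(k+1)m\}$, $k\ge0$, and set

$$\eta_k=\sup_{x\in D_\theta}\Big\|\frac1m\sum_{j\in I_k}\overline A(j,x)\Big\|.$$

These random variables depend on neither $\lambda$ nor $\xi$. The first lemma holds path by path.

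**Lemma 3.1** *Under the assumptions of Theorem 2.1 there are constants $h_0,c>0$, independent of $m,\lambda,\xi$ and $\omega$, such that if $h=\lambda m\le h_0$, then for all $k\ge0$*

$$V(\theta_{(k+1)m})\le e^{h(-\alpha+C_0\eta_k+ch)}\,V(\theta_{km}). \tag{11}$$

*Proof.* Since $C_0r<R$, we can choose $h_0>0$ with

$$e^{Lh_0}\le2,\qquad 2L\rho h_0<d,\qquad C_0re^{(2L+\alpha)h_0}\le R. \tag{12}$$

Write $x=\theta_{km}$ and $x'=\theta_{(k+1)m}$.

Suppose first that a resetting occurs at some $j\in I_k$. Applying (7) before and after time $j$ gives

$$R\le|\theta_{j-}|\le e^{Lh}|x|,\qquad |x'|\le e^{Lh}r<R.$$

By (10), (12) and (8),

$$V(x')\le C_0re^{Lh}\le e^{-\alpha h}e^{-Lh}R\le e^{-\alpha h}|x|\le e^{-\alpha h}V(x),$$

which implies (11).

Suppose now that no resetting occurs in $I_k$. The points $\theta_j$, $km\le j\le(k+1)m$, and $y_t(x)$, $0\le t\le h$, have norm at most $e^{Lh}|x|\le2|x|$. At these points $|H|$ and $|G|$ are at most $2L|x|$, so all of them lie within distance $2Lh|x|$ of $x$. Now

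$$x'-y_h(x)=\lambda\sum_{j\in I_k}\overline A(j,x)x+\lambda\sum_{j\in I_k}\big(H(j,\theta_{j-1})-H(j,x)\big)-\int_0^h\big(G(y_t(x))-G(x)\big)\,dt.$$

The first term has norm at most $h\eta_k|x|$, and each of the other two has norm at most $2L^2h^2|x|$. By (12), both $x'$ and $y_h(x)$ belong to the ball $S(x,d)$, which lies in $D_z$ by Condition 2.5. Thus (9) and (8) give

$$V(x')\le V(y_h(x))+C_0h(\eta_k+4L^2h)|x|\le\big(e^{-\alpha h}+C_0h\eta_k+4C_0L^2h^2\big)V(x).$$

Using $e^{-\alpha h}\le1-\alpha h+\alpha^2h^2/2$ and then $1+u\le e^u$, we obtain (11) with $c=\alpha^2/2+4C_0L^2$. $\square$

**Averaging:** The second lemma concerns only the noise.

**Lemma 3.2** *Let Conditions 2.1 and 2.2 hold. For every $\varepsilon>0$ there is a non-random block length $m$ such that*

$$Z=\sup_{n\ge0}\sum_{k=0}^{n-1}(\eta_k-\varepsilon)<\infty\qquad\text{almost surely.}$$

*Proof.* Take $\delta>0$ with $(2+2L')\delta<\varepsilon$, and a finite $\delta$-net $x_1,\dots,x_M$ in $D_\theta$. Collect the entries of $\overline A(j,x_1),\dots,\overline A(j,x_M)$ into one vector $U_j$. Then $U_j$ is $\mathcal F_j$-measurable, $\mathrm EU_j=0$, and $|U_j|\le b$ for a constant $b$. Since $\overline A(j,\cdot)$ is Lipschitz with constant $2L'$,

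$$\eta_k\le X_k+2L'\delta,\qquad\text{where } X_k=\Big|\frac1m\sum_{j\in I_k}U_j\Big|\in[0,b]. \tag{13}$$

For $1\le s<j$ let $U_j^s=\mathrm E(U_j\mid\mathcal F_s^+)$. By Condition 2.2, $\mathcal F_s^+$ is independent of $\mathcal F_s$, and there is a sequence $g$ with

$$\mathrm E|U_j-U_j^s|\le g(j-s),\qquad \Gamma=\sum_{\tau\ge1}g(\tau)<\infty.$$

Put $B=b^2+2b\Gamma$, which does not depend on $m$, and choose $m\ge B/\delta^2$.

We first bound the mean of $X_k$. By independence $\mathrm E(U_s^TU_j^s)=0$, so

$$|\mathrm E(U_s^TU_j)|=|\mathrm E\,U_s^T(U_j-U_j^s)|\le b\,g(j-s).$$

Expanding the square gives $\mathrm EX_k^2\le B/m\le\delta^2$. Hence $\mathrm EX_k\le\delta$.

The same device bounds the covariances. For $l>k$ put $s=(k+1)m$ and $X_l^s=|m^{-1}\sum_{j\in I_l}U_j^s|$. Then $X_k$ is $\mathcal F_s$-measurable and $X_l^s$ is $\mathcal F_s^+$-measurable, so

$$|\mathrm{Cov}(X_k,X_l)|=\big|\mathrm E\big[(X_k-\mathrm EX_k)(X_l-X_l^s)\big]\big|\le\frac bm\sum_{j\in I_l}g(j-s).$$

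The sum of the right-hand side over $l>k$ is $b\Gamma/m\le b\Gamma$.

Thus $T_n=X_0+\dots+X_{n-1}$ has mean at most $\delta n$ and variance at most $Bn$. Chebyshev's inequality gives

$$P(T_n>2\delta n)\le\frac{B}{\delta^2n}.$$

By the Borel–Cantelli lemma, almost surely $T_{i^2}\le2\delta i^2$ for all large $i$. Since $T_n$ is nondecreasing and $(i+1)^2/i^2\to1$, we get $\limsup T_n/n\le2\delta$. By (13),

$$\limsup_{n\to\infty}\frac1n\sum_{k=0}^{n-1}\eta_k\le(2+2L')\delta<\varepsilon$$

almost surely, and the claim follows. $\square$

*Proof of Theorem 2.1.* Apply Lemma 3.2 with $\varepsilon=(\alpha-\beta)/(2C_0)$ to obtain $m$ and $Z\ge0$, and put

$$\lambda_0=\frac1m\min\Big\{h_0,\frac{\alpha-\beta}{2c}\Big\}.$$

Fix $\omega$ with $Z(\omega)<\infty$, and take any $0<\lambda\le\lambda_0$ and $\xi\in D_\xi$. With $h=\lambda m$ we have $-\alpha+C_0\varepsilon+ch\le-\beta$. Iterating (11), and using (10) at $\xi$, we get

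$$V(\theta_{nm})\le C_0|\xi|\,e^{h(C_0Z-\beta n)},\qquad n\ge0.$$

For $nm\le N<(n+1)m$, inequalities (7) and (8) give $|\theta_N|\le e^{Lh}V(\theta_{nm})$, while $hn\ge\lambda N-h$. This proves (6) with $W=m(L+\beta+C_0Z)$. $\square$

## 4 An example

The number $1$ in the condition $C_0r/R<1$ cannot be replaced by a larger one. To see this, take $1<r<R<2$, and choose $a>0$ with $2e^{-a\pi/2}>R$. Let $H(n,\theta)=A\theta$ with the non-random matrix

$$A=\begin{pmatrix}-a&2\\-\frac12&-a\end{pmatrix},\qquad\text{so that}\qquad e^{At}=e^{-at}\begin{pmatrix}\cos t&2\sin t\\-\frac12\sin t&\cos t\end{pmatrix}.$$

The last matrix is a rotation conjugated by $\mathrm{diag}(2,1)$, so (4) holds with $C_0=2$ and $\alpha=a$. Let $D_\xi,D_\theta,D_z,D_y$ be the closed discs about $0$ of radii $1,R,5,10$, and let $D=S(0,11)$ and $d=1$. Then Conditions 2.1–2.7 hold.

For $\xi=(0,1)^T$ we have

$$\lim_{\lambda\to0}(I+\lambda A)^{\lfloor\pi/(2\lambda)\rfloor}\xi=(2e^{-a\pi/2},0)^T\notin D_\theta.$$

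Hence a resetting occurs for every sufficiently small $\lambda$. The process then returns to $\xi$ periodically and does not converge to $0$. Yet $C_0r/R=2r/R$ can be arbitrarily close to $1$.

## 5 Conclusion

The theorem of [6] follows from a one-block Lyapunov inequality and a second moment estimate. Under Conditions 2.1–2.7 the requirement $C_0^3r/R<1$ can be relaxed to $C_0r/R<1$, and every exponent $\beta<\alpha$ is attained for small enough gains. The mixing of the difference quotients of $A$ and the second derivatives of $G$, both assumed in [6], are not needed.

The proof does use that $H$ vanishes exactly at the origin. For SPSA with a non-quadratic cost this holds in general only in the limit of small perturbations, and that case is not treated here.

## 6 Appendix

**$L$-mixing:** The following notion is from [4]. Let $(\mathcal F_n)$ be an increasing and $(\mathcal F_n^+)$ a decreasing family of $\sigma$-algebras, with $\mathcal F_n$ independent of $\mathcal F_n^+$ for each $n\ge0$. A field $x_n(\theta)$ is $L$-mixing uniformly in $\theta\in D$ if $x_n(\theta)$ is $\mathcal F_n$-measurable and, for every $1\le q<\infty$, we have $\sup_{n,\theta}\mathrm E|x_n(\theta)|^q<\infty$ and $\sum_{\tau\ge1}\gamma_q(\tau)<\infty$, where

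$$\gamma_q(\tau)=\sup_{n\ge\tau,\ \theta\in D}\mathrm E^{1/q}\big|x_n(\theta)-\mathrm E(x_n(\theta)\mid\mathcal F^+_{n-\tau})\big|^q.$$

Only $q=1$ was used above: in Lemma 3.2 one may take $g=M\sqrt p\,\gamma_1$.

**The constants in (4):** For completeness we check that such constants exist. By Condition 2.6, the equation $\Pi G_y(0)+G_y(0)^T\Pi=-I$ has a positive definite solution $\Pi$. By continuity there are $\alpha>0$ and an ellipsoid $\mathcal E=\{x:x^T\Pi x<\kappa\}\subset D_\theta$, with $\kappa>0$, on which

$$\Pi G_y(x)+G_y(x)^T\Pi\le-2\alpha\Pi.$$

Since $G(x)=\int_0^1G_y(ux)x\,du$, we have $x^T\Pi G(x)\le0$ on $\mathcal E$, so $\mathcal E$ is forward invariant. The relatively open sets $\{x\in D_z:y_t(x)\in\mathcal E\}$ therefore increase with $t$, and they cover $D_z$ by Condition 2.6. By compactness, $y_t(D_z)\subset\mathcal E$ for all $t$ beyond some $t_0$.

The matrix $J_t=\partial y_t(x)/\partial x$ solves $\dot J_t=G_y(y_t(x))J_t$ with $J_0=I$. For $t\le t_0$ we have $\|J_t\|\le e^{Lt_0}$. For $t\ge t_0$ and any vector $v$, the function $e^{2\alpha t}(J_tv)^T\Pi J_tv$ is nonincreasing. Together these give (4).
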